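# Rounding Errors as Memory in Scan-Evaluated State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Is a finite-precision state-space model still a finite automaton when a parallel scan computes its recurrence? Evaluated step by step with monotone rounding, nonnegative diagonal models recognize only star-free languages. We show that under the Kogge–Stone scan their rounding errors form a memory of unbounded size. In every finite monotone arithmetic containing $-1,0,1,2$, a fixed model can copy arbitrarily long words. With chain of thought the models are Turing-complete, and with polynomially many tokens they decide exactly $\mathsf P$. It is undecidable whether a model recognizes the same language under the scan as under the recurrence. In standard floating-point formats, one pass over an input with a fixed polynomial padding decides exactly uniform $\mathsf{NC}^1$. All constructions use only the multipliers $0$ and $1$.

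## 1 Introduction

A state-space model (SSM) can be evaluated one step at a time or by a parallel prefix scan. In exact arithmetic the two methods agree, and theoretical work moves freely between them. The recurrent form yields the limits on copying (Jelassi et al., 2024) and on modular counting (Sarrof et al., 2024). The parallel form yields the $\mathsf{TC}^0$ upper bound (Merrill et al., 2024). Summarizing a block of tokens by one affine map yields communication lower bounds, which survive a chain of thought generated after the input (Zubić et al., 2026).

Nowak et al. (2026) stress that rounded arithmetic is not associative, so that the evaluation order belongs to the definition of a model. For step-by-step evaluation, which they call *recurrence-consistent*, they prove that nonnegative diagonal floating-point SSMs have aperiodic transition monoids. Their framework excludes other orders. This paper keeps their recurrence and their arithmetic, and asks what the models compute under the doubling scan of Kogge and Stone (1973) and Hillis and Steele (1986). The table gives the answer.

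| Additional tokens | Recurrence | Kogge–Stone scan |
|---|---|---|
| none | star-free | includes copying and an $\mathsf{NC}^1$-complete language |
| polynomial padding | excludes parity | exactly uniform $\mathsf{NC}^1$ |
| polynomial chain of thought | star-free | exactly $\mathsf P$ |
| unbounded chain of thought | star-free | exactly the recursively enumerable languages |

Precision, width and depth are independent of the input length throughout. The two $\mathsf{NC}^1$ entries assume a saturation property that standard floating-point formats have. The other entries need only monotone rounding. The gap between finite automata and Turing machines, usually attributed to unbounded precision (Siegelmann and Sontag, 1992), thus appears within a single finite arithmetic.

The reason is that the scan brackets the same prefix differently for different output positions. We arrange a sum whose rounding error at position $t$ reveals the input bit at position $t \bmod N$, for an arbitrarily large power of two $N$. The required failure of associativity follows from monotonicity on a finite set, the same property that makes the recurrence aperiodic.

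The closest work on scans is that of Yau et al. (2025). They allow non-associative operators in Blelloch's (1990) scan and show that its bracketing can be evaluated online with logarithmic memory. We show that the Kogge–Stone bracketing needs linear memory, even for the ordinary SSM operator. Rounding is already known to let a recurrent Gated DeltaNet with nonnegative eigenvalues recognize $(aa)^*$ (Petty et al., 2026, who leave other evaluation orders open). It also breaks the permutation symmetry of transformers (Park et al., 2026).

For transformers, polynomial chain of thought gives $\mathsf P$ at logarithmic precision (Merrill and Sabharwal, 2024). Constant precision suffices for Turing-completeness if the context window is long enough (Li and Wang, 2025). Polynomial padding gives $\mathsf{AC}^0$ or $\mathsf{TC}^0$, depending on the precision (Svete et al., 2026). Those constructions retrieve earlier tokens by attention. Here the retrieval has to be built from rounding.

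## 2 Preliminaries

### 2.1 Arithmetic

**Definition 2.1.** A **monotone arithmetic** is a finite set $D\subset\mathbb R$ containing $-1,0,1,2$, together with a nondecreasing map $\mathrm{rd}\colon\mathbb R\to D$ that fixes $D$ pointwise. We write $x\oplus y=\mathrm{rd}(x+y)$ and $x\otimes y=\mathrm{rd}(xy)$. The arithmetic **saturates** at an integer $M\ge2$ if $D$ contains all integers in $[-M,M]$ and $\mathrm{rd}(\pm(M+1))=\pm M$.

**Example 2.2.** Integers clamped to $[-M,M]$ saturate at $M$. Consider binary16, bfloat16, binary32 or binary64, with $p$ significand bits, rounding to nearest with ties to even, and clamped overflow. Each saturates at $M=2^p$. Appendix C shows that the constructions also work with IEEE infinities.

We fix a monotone arithmetic for the rest of the paper. Positions are numbered from $0$.

### 2.2 Two Evaluation Orders

**Definition 2.3.** A **channel** is a sequence of pairs $(a_t,b_t)\in D^2$, where $a_t$ is called the **multiplier**. Its **recurrent evaluation** is
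$$h_{-1}=0,\qquad h_t=(a_t\otimes h_{t-1})\oplus b_t.$$
For its **scan evaluation**, put $(a,b)*(a',b')=\bigl(a'\otimes a,\ (a'\otimes b)\oplus b'\bigr)$ and
$$z^0_t=(a_t,b_t),\qquad z^{k+1}_t=\begin{cases}z^k_{t-2^k}*z^k_t,& t\ge 2^k,\\ z^k_t,& t<2^k.\end{cases}$$
Then $h_t$ is the second component of $z^k_t$ for any $k$ with $2^k>t$.

Both evaluations are causal: $h_t$ depends only on positions $0,\dots,t$. Over a ring, such as wraparound integers, they coincide.

### 2.3 Models and Their Languages

**Definition 2.4.** A **layer** reads a sequence $(x_t)$ over a finite set and forms finitely many channels $(\alpha_i(x_t),\beta_i(x_t))$ with $\alpha_i\ge0$. It outputs $\tau(x_t,\mathbf h_t)$, where $\mathbf h_t$ lists the channel values. The maps $\alpha_i,\beta_i,\tau$ are arbitrary. A **model** is a finite stack of layers over a token alphabet $\Gamma$. It is **binary-gated** if all multipliers are $0$ or $1$.

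These are the nonnegative diagonal SSMs of Nowak et al., with the general wiring maps of their algebraic framework. There are no convolutions or positional encodings.

**Definition 2.5.** A model **recognizes** the set of nonempty words on which its last output is $\mathsf{acc}$.

For **chain of thought**, the outputs lie in $\Gamma\cup\{\mathsf{acc},\mathsf{rej}\}$. On input $w\in\Sigma^*$, where $\Sigma\subset\Gamma$, we start from $w\#$ for a fixed token $\#\notin\Sigma$. While the last output on the current word is a token, we append it and evaluate the model again. The model **accepts** $w$ if this process ends in $\mathsf{acc}$.

**Proposition 2.6** (Nowak et al., 2026, Appendix J). *Under recurrent evaluation, a model is a finite transducer with an aperiodic transition monoid.*

Their proof is stated for floating point but uses only monotonicity. Each channel acts by order-preserving maps on the finite chain $D$, and cascades preserve aperiodicity. Recognized languages are therefore star-free. So are the languages accepted with chain of thought, since the outcome depends only on the state reached after $w$.

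From here on, evaluation is by the scan unless stated otherwise.

## 3 Rounding as Memory

### 3.1 A Defect in Every Arithmetic

**Lemma 3.1.** *There is $m\in D$ such that $m':=(-1)\oplus(1\oplus m)$ differs from $m$.*

*Proof.* Otherwise $x\mapsto1\oplus x$ is injective. A nondecreasing injection of a finite chain into itself is the identity, but $1\oplus0=1$. ∎

We fix such an $m$. If the arithmetic saturates at $M$, we take $m=M$, so that $m'=M-1$.

### 3.2 Signals and Segments

**Definition 3.2.** A **signal** assigns an element of a fixed finite set to each position of each input under consideration. It is **computable** if some binary-gated model outputs it.

Layers can carry earlier signals along. Hence pointwise functions of computable signals are computable. So is the value of a channel whose entries $a_t\in\{0,1\}$ and $b_t$ are computable.

For a sequence $b_0,b_1,\dots$ in $D$, extended by zero to negative indices, put
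$$v^0_t=b_t,\qquad v^{k+1}_t=v^k_{t-2^k}\oplus v^k_t.$$
We call $v^k_t$ the **value of the window** $(t-2^k,t]$. The **scan sum** $S_t(b)$ is $v^k_t$ for any $k$ with $2^k>t$.

A set of marked positions cuts the input into **segments**, which start at position $0$ and at the marks. The **offset** of a position is its distance from the start of its segment.

**Lemma 3.3** (Segments). *Let $a_t=0$ at the marks and $a_t=1$ elsewhere. If $s+t$ lies in the segment starting at $s$, then $h_{s+t}=S_t(b_s,b_{s+1},\dots)$.*

*Proof.* Let $v$ denote the window values of $b_s,b_{s+1},\dots$. We show by induction on $k$ that the second component of $z^k_{s+t}$ is $v^k_t$. This is clear for $k=0$.

If $t\ge2^k$, the right operand $z^k_{s+t}$ covers no mark. Its multiplier is $1$, and the two recursions agree. If $t<2^k$, then $v^{k+1}_t=v^k_t$. The scan either skips this step or has a right operand that covers the mark $s$ and so has multiplier $0$. In both cases the second component is unchanged. ∎

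Taking $b_t\in\{0,1\}$ at the marks and $b_t=0$ elsewhere gives the flip-flop of Sarrof et al. (2024). It provides two operations on computable signals.

- **Hold:** output the value that a signal had at the latest mark, or a default if there is no mark yet. This is done bit by bit.
- **Seen:** output whether a Boolean signal $e$ has been true so far in the current segment. To do so, hold $e$ at the segment starts and at the positions where $e$ is true.

### 3.3 Reading from a Sum

**Lemma 3.4** (Read). *Let $\ell\ge1$, and let $d\colon\mathbb Z\to\{0,1\}$ vanish outside $[0,\ell)$. Put*
$$b_i=d_{i-1}-d_i\quad(i<\ell),\qquad b_\ell=d_{\ell-1}\oplus m,\qquad b_i=0\quad(i>\ell).$$
*Fix $t\ge\ell$. Let $c_k$ be the largest integer below $\ell$ that is congruent to $t$ modulo $2^k$, and let $C_t=\{c_k:k\ge0\}$.*

*If $d$ vanishes on $C_t$, then $S_t(b)=m$. If $d$ equals $1$ at exactly one element of $C_t$, then $S_t(b)=m'$.*

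*Proof.* A window $(c,c']$ with $c'<\ell$ has value $d_c-d_{c'}$. Indeed, every sum formed inside it telescopes to an element of $\{-1,0,1\}$ and is exact. A window to the right of $\ell$ has value $0$.

Let $V_k$ be the value of the window $(c_k,c_k+2^k]$, which contains $\ell$. Since $c_0=\ell-1$, we have $V_0=d_{c_0}\oplus m$. If $c_{k+1}=c_k$, the other half of the next window lies to the right of $\ell$. Otherwise $c_{k+1}=c_k-2^k$, and the other half is $(c_{k+1},c_k]$. In both cases,
$$V_{k+1}=(d_{c_{k+1}}-d_{c_k})\oplus V_k.$$
For $2^k>t$ we have $c_k=t-2^k<0$, so $d_{c_k}=0$ and $V_k=S_t(b)$.

If $d$ vanishes on $C_t$, every $V_k$ equals $m$. In the other case of the lemma, the indices $k$ with $d_{c_k}=1$ form a nonempty finite interval, because $c_k$ is nonincreasing. Then $V_k$ is $m$ before this interval, $1\oplus m$ on it, and $m'$ after it. ∎

**Example 3.5.** Take $\ell=2$, $d_0=1$ and $d_1=0$, so that $b=(-1,1,m,0,0,\dots)$. Then
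$$S_2=(-1)\oplus(1\oplus m)=m',\qquad S_3=((-1)\oplus1)\oplus(m\oplus0)=m.$$
Here $0\in C_t$ exactly when $t$ is even. The sum therefore alternates forever, although only zeros are added.

**Lemma 3.6** (Delay). *The signals $[t=0]$, $[t=1]$, $[t=2]$ and $t\bmod2$ are computable. If $f_t$ is computable, so is $f_{t-1}$, with any default at $t=0$.*

*Proof.* Let $e$ be Boolean. By induction on windows, $S_t(e)$ is the number of ones so far if that number is at most $2$, and it is at least $2$ otherwise. Thus the condition $e_t=S_t(e)=1$ identifies the first one. Starting from the all-ones signal and removing the first one each time, we identify positions $0$, $1$ and $2$.

Example 3.5 now gives $t\bmod2$. Hold $f$ at the even positions, and separately at the odd positions. At $t\ge1$, the copy of the opposite parity contains $f_{t-1}$. ∎

Using Seen and Delay, we can mark the first position of a segment at which a computable Boolean signal is true. Repeating this, we can mark the $j$-th such position for any fixed $j$.

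### 3.4 Clocks and Echoes

**Lemma 3.7.** *Fix a computable segmentation, and let $t$ denote the offset.*

*(i) (Clock) Suppose that a computable signal marks at most one offset $\ell\ge1$ in each segment. Let $P$ be the least power of two with $P\ge\ell$. Then $[P\text{ divides }t]$ is computable. In a segment with no mark, this signal is understood as $[t=0]$.*

*(ii) (Echo) Suppose that each segment has an associated power of two $P\ge2$, and that a computable signal marks offset $P$ if it is reached. Let $d$ be a computable Boolean signal that vanishes at the offsets in $[P/2,P)$. Then $d_{t\bmod P}$ is computable.*

*Proof.* In each segment we form the sequence $b$ of Lemma 3.4. It is computable by Seen and Delay, and its scan sums are computable by Lemma 3.3.

(i) Let $d$ be the indicator of $0$. For $t\ge\ell$, we have $c_k=0$ exactly when $2^k\mid t$ and $2^k\ge\ell$. Hence $S_t=m'$ if $P\mid t$, and $S_t=m$ otherwise. Before the mark, output $[t=0]$.

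(ii) Take $\ell=P$, restrict $d$ to $[0,P)$, and let $t\ge P$.

- If $2^k<P$, then $c_k\ge P-2^k\ge P/2$.
- If $2^k=P$, then $c_k=t\bmod P$.
- If $2^k>P$, then $c_k$ is either $t\bmod P$ or negative.

So $t\bmod P$ belongs to $C_t$, and $d$ vanishes on the rest of $C_t$. Therefore $d_{t\bmod P}=[S_t=m']$. Before the mark, output $d_t$. ∎

We call the positions at which a clock is true its **ticks**. The first tick is at offset $0$.

**Corollary 3.8** (Echo of a word). *Suppose that in each segment of a computable segmentation, a computable signal spells a nonempty blank-free word $u$ followed by blanks $\sqcup$. Let $N$ be the least power of two with $N\ge2|u|$. Then the clocks of periods $N/2$ and $N$ are computable, and so is the signal that spells*
$$u\sqcup^{N-|u|}\;u\sqcup^{N-|u|}\;u\sqcup^{N-|u|}\cdots$$
*in that segment.*

*Proof.* Marking the first blank gives the clock of period $N/2$. Its third tick marks offset $N$. With this mark, apply Lemma 3.7(i) again, and apply Lemma 3.7(ii) to the indicator of each nonblank symbol. ∎

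## 4 The Impact of the Scan

### 4.1 Copying

**Theorem 4.1.** *A binary-gated model recognizes*
$$\mathrm{COPY}=\{\,w\sqcup^n w\,\sqcup\ :\ w\in\{0,1\}^n,\ n\text{ a power of two}\,\}.$$

*Proof.* Let $u$ be the longest blank-free prefix of the input, and reject if it is empty. Replace everything after $u$ by blanks, and apply Corollary 3.8 with a single segment. Using the clock of period $N/2$, accept when three conditions hold:

1. The first blank was a tick, so that $|u|=N/2$.
2. The current position is the fourth tick, $3N/2$.
3. The original input has agreed with the echo at every position so far. ∎

An algorithm that reads from left to right must keep $n$ bits after $w$ to decide COPY. Reproducing the scan online therefore takes linear memory. By the logarithmic bound of Yau et al. (2025), no fixed model recognizes COPY under Blelloch's bracketing.

### 4.2 Chain of Thought

We simulate a Turing machine by rewriting its configuration as it returns from a delay. This device is classical, and Schuurmans et al. (2024) and Li and Wang (2025) use forms of it for language models. Corollary 3.8 supplies a delay that grows with the configuration.

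**Theorem 4.2** (Turing-completeness). *In every monotone arithmetic, the languages accepted with chain of thought are exactly the recursively enumerable languages. Those accepted by models that always stop within polynomially many tokens are exactly the languages in $\mathsf P$. Binary-gated models suffice for both statements.*

*Proof.* Each token can be computed in time polynomial in the current length. This gives both upper bounds.

Conversely, take a deterministic Turing machine with one two-way infinite tape. It starts in a nonhalting state on the cell to the right of its input. We construct a model with the same outcome on every input, which simulates $T$ steps with $O((|w|+T)^2)$ tokens.

*Configurations.* Let $\Delta$ consist of the tape symbols and the pairs of a state and a tape symbol. Let $\#\in\Delta$ be the initial state on an empty cell, and let $\sqcup\notin\Delta$.

Define a local rule $\varphi$ on triples over $\Delta\cup\{\sqcup\}$. It sends $(\sqcup,\sqcup,\sqcup)$ to $\sqcup$. On any other triple it reads $\sqcup$ as an empty cell and returns the next content of the middle cell, an element of $\Delta$. The successive configurations are then
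$$u^0=w\#,\qquad u^{j+1}_i=\varphi(u^j_{i-2},u^j_{i-1},u^j_i)\quad(0\le i\le n_j+1),$$
where $n_j=|u^j|=|w|+1+2j$ and out-of-range entries are $\sqcup$.

*The transcript.* The tokens are $\sqcup$ and the elements of $\Delta$ in two colors, $0$ and $1$. The initial word $w\#$ has color $0$. Let $N_j$ be the least power of two with $N_j\ge2n_j$, and put
$$s_0=0,\qquad s_{j+1}=s_j+N_j+1.$$
Row $j$ of the transcript is $u^j$, written in color $j\bmod2$ from position $s_j$. All other positions are blank, so consecutive rows are separated by blanks. The transcript ends at the first token that carries a halting state, if there is one.

*The model.* For each color $\varepsilon$, start a segment at the first token of every row of that color. These tokens are identified by Delay. Treat tokens of the other color as blanks and apply Corollary 3.8. Let $e^\varepsilon$ equal the echo from the second tick of the period-$N_j$ clock up to, but excluding, the third. Let it be blank elsewhere, including before the first row of color $\varepsilon$.

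The segment of row $j$ lasts for $N_j+N_{j+1}+2>2N_j$ positions, unless the transcript ends first. So $e^\varepsilon$ contains one copy of each $u^j$ with $j\equiv\varepsilon \pmod 2$, starting at $s_j+N_j=s_{j+1}-1$. At least two blanks separate consecutive copies. The signal
$$g^\varepsilon_t=\varphi(e^\varepsilon_{t-2},e^\varepsilon_{t-1},e^\varepsilon_t)$$
is computable by Delay. For these $j$ it spells $u^{j+1}$ from position $s_{j+1}-1$, and it is blank elsewhere. Since the rows are disjoint, at most one of $g^0_t$ and $g^1_t$ is nonblank.

If the current token carries a halting state, the model outputs the corresponding verdict. Otherwise it outputs the nonblank $g^\varepsilon_t$ in color $1-\varepsilon$, or $\sqcup$ if both are blank. From position $|w|$ onward, its output on the transcript is thus the next token or the final verdict. By causality, generation from $w\#$ produces the transcript.

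Finally, $N_j+1\le4n_j$, so $T$ steps take at most $\sum_{j\le T}4n_j=O((|w|+T)^2)$ tokens. ∎

### 4.3 Agreement with the Recurrence

One might hope to certify, for a given model, that replacing the recurrence by the scan is harmless. No algorithm decides this in general.

**Theorem 4.3.** *In every monotone arithmetic, the problem of whether a given binary-gated model recognizes the same language under both evaluations is $\Pi^0_1$-complete. In particular, it is undecidable.*

*Proof.* A disagreement is witnessed by a finite word, so the problem is in $\Pi^0_1$.

Given a Turing machine, construct the model $G$ of Theorem 4.2. Using Delay, Seen and Hold, build a model that accepts $x_0\cdots x_t$ exactly when both of the following hold.

1. We have $x_0=\#$, each later token is the output of $G$ at the preceding position, and the last output of $G$ is $\mathsf{acc}$.
2. We have $t\ge2$, and the channel of Example 3.5 had value $m'$ at position $2$.

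Under the scan, condition 2 holds whenever $t\ge2$, and every accepting transcript is that long. The language is therefore nonempty exactly when the machine accepts the empty word.

Under the recurrence, Hold and the detection of positions $0,1,2$ work as before. The channel now has value $((-1)\oplus1)\oplus m=m$ at position $2$. Condition 2 fails, and the language is empty.

The two languages thus agree exactly when the machine does not accept the empty word. ∎

### 4.4 A Single Pass with Padding

The padding below depends only on the input length and on one exponent. It carries no other information about the language.

**Definition 4.4.** Let $|w|=n\ge1$, let $U$ be the least power of two with $U\ge n$, and let $N=2U$. For $r\ge1$, the word $\mathrm{pad}_r(w)$ extends $w$ to length $N^r$ using four new tokens. The token at position $t\ge n$ is the pair of bits
$$\bigl([N-1\text{ divides }t],\ [t-N\text{ is a perfect square}]\bigr).$$
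A language $L\subseteq\Sigma^+$ is **recognized with padding** if there are $r$ and a model whose last output on $\mathrm{pad}_r(w)$ is $\mathsf{acc}$ exactly when $w\in L$.

Under the recurrence, parity is not recognized with padding. By Proposition 2.6, the words $1^{k+1}0^k$ and $1^k0^{k+1}$ lead to the same state for large $k$, and they receive the same padding.

We use uniform $\mathsf{NC}^1$ to mean alternating logarithmic time (Barrington et al., 1990).

**Theorem 4.5** (Padding). *If the arithmetic saturates, the languages recognized with padding are exactly the languages of nonempty words in uniform $\mathsf{NC}^1$. Binary-gated models suffice.*

*Proof.* See Appendix B. ∎

**Corollary 4.6.** *If the arithmetic saturates, some binary-gated model recognizes, in the sense of Definition 2.5, a language that is $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ many-one reductions.*

*Proof.* Apply Theorem 4.5 to a complete language, such as the word problem of $S_5$. The map $\mathrm{pad}_r$ reduces it to the language that the model recognizes. That language is in $\mathsf{NC}^1$ by Appendix B.1. ∎

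Unless $\mathsf{TC}^0=\mathsf{NC}^1$, the bound of Merrill et al. (2024) therefore does not extend to this scan with rounding after each operation.

## 5 Conclusion

Recurrence-consistency is essential to the algebraic theory of finite-precision SSMs. With it, monotone rounding confines nonnegative diagonal models to star-free languages. Under the Kogge–Stone scan, the same rounding lets them retrieve arbitrarily long words, and chain of thought then makes them universal. An exact description of the languages recognized with no additional tokens remains open.

## A Limitations

The results concern a scan over the whole sequence. An implementation that scans chunks of fixed length and passes a state between them is finite-state. Likewise, Theorem 4.2 requires generated tokens to be processed by the scan, whereas decoding in practice usually uses the recurrence.

The pointwise maps are arbitrary finite tables, and we make no claim about learnability. The proof of Theorem 4.5 uses both bits of the padding and does not cover padding by one repeated token.

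## B Proof of the Padding Theorem

We use two published facts. On initial segments of the natural numbers, first-order logic with addition and the unary predicate "is a square" defines order, multiplication and the bit predicate (Schweikardt, 2005). First-order logic with these predicates contains deterministic logarithmic time and is contained in alternating logarithmic time (Barrington et al., 1990).

### B.1 The Upper Bound

Adjoin an identity to the operation $*$ and place it at all negative positions. Each $z^k_t$ is then the value of a complete binary tree of depth $k$ over a fixed finite operation. On inputs of polynomial length, $k=O(\log n)$ suffices.

To verify a claimed value, an alternating machine guesses the two operands, checks their product, and universally chooses one operand to verify. Each round takes constant time. At a leaf, it computes the position in time $O(\log n)$, by subtracting from $t$ the binary number that records its left turns.

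It then verifies the layer input at that position. For this it guesses the input and the finitely many channel values of the layer below, and verifies them universally in the same way. There are constantly many layers. At the bottom it reads an input letter or checks a first-order definable padding token. The total time is $O(\log n)$. The argument also applies without padding.

### B.2 Formulas as Sums

The **balanced sum** of a sequence of length $2^k$ is its $\oplus$-sum along the complete binary tree. The gates below shift a value to the saturation boundary and back. Nowak et al. (2026, Appendix H) use this idea to obtain a ReLU from clamping.

Let $\Phi$ be a complete binary AND/OR formula of depth $H$ with leaves in $\{0,1\}$. We define a sequence $E(\Phi)$ of length $16^H$. A leaf is encoded by its bit. A gate with subformulas $\Phi_0,\Phi_1$ is encoded by sixteen blocks of equal length, numbered $0$ to $15$. Blocks $0$ and $1$ are $E(\Phi_0)$ and $E(\Phi_1)$. Blocks $2$, $4$ and $8$ begin with $\kappa_1$, $\kappa_2$ and $\kappa_3$, where
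$$(\kappa_1,\kappa_2,\kappa_3)=\begin{cases}(0,\ M-1,\ 1-M)&\text{for OR},\\ (-2,\ 1-M,\ M)&\text{for AND}.\end{cases}$$
All other entries are zero.

**Lemma B.1.** *The balanced sum of $E(\Phi)$ is the value of $\Phi$.*

*Proof.* By induction, the sum is $(((x\oplus y)\oplus\kappa_1)\oplus\kappa_2)\oplus\kappa_3$, where $x,y$ are the values of the subformulas. Consider the cases $x+y=0,1,2$ in order. For OR, the values before the last addition are $M-1,M,M$, and the results are $0,1,1$. For AND, they are $-M,-M,1-M$, and the results are $0,0,1$. ∎

Words of length $1$ can be handled by a table, so assume $n\ge2$. Then $U\ge2$ and $N\ge4$. Let $\mathfrak A_w$ be the structure on $[0,U)$ with the addition relation, the square predicate, and the predicates $Q_\sigma(x)=[x<n\text{ and }w_x=\sigma]$. We identify $k$-tuples over $[0,U)$ with the numbers below $U^k$.

**Lemma B.2.** *For $L$ in uniform $\mathsf{NC}^1$, there are a constant $k$ and maps $F_w\colon[0,U)^k\to D$ whose balanced sum is $[w\in L]$. For each $v\in D$, the relation $F_w(y)=v$ is defined in $\mathfrak A_w$ by a first-order formula independent of $w$.*

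*Proof.* Take an alternating machine for $L$ with binary branching and running time at most $\gamma\log_2U$, for an integer $\gamma$. Put $H=2\gamma\log_2U$. For $\zeta\in\{0,1\}^H$, let $\lambda(w,\zeta)$ be the outcome of the run whose $i$-th step follows $\zeta_{2i-1}$ if it is existential and $\zeta_{2i}$ if it is universal. Then
$$w\in L\iff\exists\zeta_1\forall\zeta_2\cdots\forall\zeta_H\ \lambda(w,\zeta).$$
The right side is a complete AND/OR formula $\Phi$ of depth $H$. Let $F_w=E(\Phi)$. Its length is $16^H=U^k$ for $k=8\gamma$, and Lemma B.1 gives its sum.

Write $y$ with $H$ hexadecimal digits, the most significant first.

- If all digits are $0$ or $1$, they spell some $\zeta$, and $F_w(y)=\lambda(w,\zeta)$.
- If the first other digit is $2$, $4$ or $8$ and all later digits vanish, then $F_w(y)$ is the corresponding $\kappa_i$. The parity of that digit's index gives the gate type.
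- Otherwise $F_w(y)=0$.

These cases are first-order in the bits of $y$, and $\lambda$ is computable in deterministic logarithmic time. The two cited facts give the formulas. ∎

### B.3 Computing First-Order Formulas

On $\mathrm{pad}_r(w)$, write a position as $t=\sum_{i<r}x_iN^i$ with digits $0\le x_i<N$. Call it **valid** if all its digits are below $U$. A predicate on $[0,U)^r$ is **available** if the signal "$t$ is valid and its digits satisfy the predicate" is computable.

**Lemma B.3.** *For each fixed $i$, the clocks of periods $N^i$ and $UN^i$ and the signal $[x_i<U]$ are computable. The following predicates, and their Boolean combinations, are available:*

1. *$\sum_{i\in I}x_i\equiv0\pmod{N-1}$, for each set $I$ of indices;*
2. *$x_1\ne0\wedge R(x_0)$, for each unary predicate $R$ of $\mathfrak A_w$.*

*Proof.* Corollary 3.8, with padding tokens read as blanks, gives the clocks of periods $U$ and $N$. The signal $[N-1\text{ divides }t]$ is computable: the padding supplies it for $t\ge n$, and below $n$ it holds only at $0$.

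Suppose we have a clock whose period $P$ is a power of two. Its first positive tick divisible by $N-1$ is $P(N-1)$, which lies in $(PN/2,PN]$. Lemma 3.7(i) then gives the clock of period $PN$. This yields all the clocks.

We have $x_i<U$ exactly when the latest multiple of $UN^i$ is a multiple of $N^{i+1}$, and Hold tests this. Validity is therefore computable, and available predicates are closed under Boolean operations.

Substituting $0$ for a digit $x_i$ also preserves availability. To see this, cut the input into segments of length $N^{i+1}$. For $i=0$, hold the signal at the segment start. For $i\ge1$, apply Echo with $P=N^i$. Its hypothesis holds because the offsets in $[P/2,P)$ have $x_{i-1}\ge U$ and are invalid. In both cases, restrict the result to valid positions.

Since $t\equiv\sum_ix_i\pmod{N-1}$, setting the digits outside $I$ to zero gives item 1. Its case $I=\{i\}$ is the predicate $x_i=0$.

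For item 2, Corollary 3.8 gives $Q_\sigma(x_0)$. For squares, start a segment at position $N$. Apply Echo with $P=N$ to the second padding bit, restricted to $x_0<U$. This gives the square predicate of $x_0$ at all valid $t\ge N$, and in particular whenever $x_1\ne0$. ∎

An **$i$-block** is an interval of $N^i$ positions that starts at a multiple of $N^i$. Its **checkpoint** is its only position if $i=0$, and the position at offset $N^i/2$ otherwise. The clocks identify checkpoints.

**Lemma B.4.** *Let $\theta(y_0,\dots,y_{k-1})$ be a first-order formula over $\mathfrak A_w$. For every sufficiently large $q$, there is a computable signal on $\mathrm{pad}_{q+k}(w)$ that equals $\theta(x_q,\dots,x_{q+k-1})$ at the checkpoint of each $q$-block in which these $k$ digits are below $U$.*

*Proof.* All congruences below are modulo $N-1=2U-1$. As $u,v$ range over $[0,U)$, the sum $u+v$ takes every residue. Hence
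$$x+y=z\iff\exists u\,\exists v\ (x+y+u+v\equiv0\ \wedge\ z+u+v\equiv0).$$
Omitting $y$ defines equality, which lets us replace repeated variables by fresh copies. We may therefore put $\theta$ in prenex form with a matrix $\psi$ whose atoms are congruences in distinct variables and unary atoms $R_j(z_j)$.

Let $\psi'$ result from $\psi$ by replacing each $R_j(z_j)$ with $g_j=0$, for a fresh variable $g_j$. With further fresh variables, $\psi$ is equivalent to
$$\exists(g_j,u_j,v_j)_j\ \forall x_1\,\forall x_0\ \Bigl[\psi'\wedge\bigwedge_j\bigl(z_j+u_j+v_j\equiv0\ \wedge\ \chi_j\bigr)\Bigr],$$
where
$$\chi_j:=\bigl(x_1\ne0\wedge x_0+u_j+v_j\equiv0\bigr)\to\bigl(R_j(x_0)\leftrightarrow g_j=0\bigr).$$
Indeed, given $z_j+u_j+v_j\equiv0$, the congruence in $\chi_j$ says that $x_0=z_j$.

Add dummy outer quantifiers until there are $q$ quantifiers. Assign the bound variables to the digits $x_0,\dots,x_{q-1}$, innermost first, and the free variables to the remaining digits. The new matrix is available by Lemma B.3.

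We now eliminate the quantifiers from the inside. Suppose that the formula with its $i$ innermost quantifiers has been evaluated at the checkpoints of the $i$-blocks whose digits $x_i,x_{i+1},\dots$ are below $U$. For $\exists x_i$, take the $(i+1)$-blocks as segments. Apply Seen to the signal "this is the checkpoint of an $i$-block, $x_i<U$, and the formula is true". All these checkpoints precede the checkpoint of the $(i+1)$-block, so the result there is correct. Universal quantifiers follow by negation. ∎

### B.4 The Lower Bound

Let $L$ be in uniform $\mathsf{NC}^1$, and take $k$ and $F_w$ from Lemma B.2. Apply Lemma B.4, with a common $q$, to the finitely many formulas that define $F_w$, and put $r=q+k$. We obtain a computable signal $b$ that equals $F_w(x_q,\dots,x_{r-1})$ at the checkpoints of the $q$-blocks in which these digits are below $U$. We set it to zero elsewhere.

Feed $b$ into a channel whose multipliers are all $1$. Since $N^r$ is a power of two, the last value of this channel is the balanced sum of $b$. Each $q$-block has at most one nonzero entry, and for $i\ge q$ the second half of each $(i+1)$-block is zero. Deleting these zero subtrees does not change the sum, and it leaves the complete binary tree on $F_w$. The last value is therefore $[w\in L]$, and the model accepts when it is $1$. Together with Appendix B.1, this proves Theorem 4.5. ∎

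## C IEEE Infinities

In the formats of Example 2.2 with IEEE overflow, a zero multiplier could meet an infinite value and produce a NaN. We check that this does not affect the constructions, which use four kinds of channel.

1. *Hold channels.* All values are $0$ or $1$.
2. *Read channels.* By the proof of Lemma 3.4, each window value lies in $\{-1,0,1\}$ or arises from $m$ by repeatedly adding such numbers. In these formats, adding $\pm1$ to a finite value never overflows. So Lemma 3.3 applies unchanged.
3. *The counting channels of Lemma 3.6.* These have no zero multipliers and no negative entries. They may reach $+\infty$, which is correctly read as "at least $2$".
4. *The final channel of Appendix B.4.* Only its last value is used, and every value in that tree lies in $[-M,M]$.

Under the recurrence, condition 2 in the proof of Theorem 4.3 involves only channels of kinds 1 and 3 and the three-term sum of Example 3.5. It still forces rejection. The upper bounds for the scan use only that the set of values is finite. Theorems 4.1, 4.2, 4.3 and 4.5 therefore hold in these IEEE formats. Since multiplication by $0$ or $1$ is exact, they also hold with fused multiply-add.
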